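\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newcommand{\K}{\mathcal{K}}\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}\newcommand{\Lpl}{\mathcal{L}}
\newcommand{\Prb}{\mathbb{P}}\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\N}{\mathbb{N}}\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}\newcommand{\dd}{\mathrm{d}}
\newcommand{\LCFS}{\mathsf{LCFS}}
\newcommand{\bsym}[1]{\boldsymbol{#1}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Negative Dependence of Ages of Information Characterizes
  Preemptive LCFS among Positional M/G/1 Disciplines}
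\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\allowdisplaybreaks
\maketitle

\begin{abstract}
Sources that share a server have dependent ages of information~(AoIs).
We ask which service disciplines force this dependence to be negative.
The sources are independent and Poisson, with general source-dependent
service times. The discipline is positional: its rules for serving,
inserting and discarding packets see only the number of packets and
their positions in the queue. We prove that two AoIs are negatively
quadrant dependent for all inputs of load less than one if and only if
the discipline is preemptive-resume last-come first-served~(LCFS) and
discards the oldest packet on overflow. Under this discipline, for any
capacity and any load, the joint survival function of all the AoIs is
at most the product of its marginals. When the capacity is unlimited,
we prove that the AoIs are even negatively associated, so that treating
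them as independent can only overestimate a bounded supermodular
penalty. The proof interpolates between one shared server and two
independent servers.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{age of information~(AoI)} of a source is the time since the
generation of its freshest packet that has reached the monitor. A
receiver that combines several sources pays a penalty depending on all
their AoIs, such as the largest one or the number exceeding a deadline.
The marginal distributions do not determine the mean of such a penalty.
They do bound it if the AoIs are known to be negatively dependent in a
strong enough sense. However, a shared server produces two opposing
effects. Time spent on one source is denied to the others, which
suggests negative dependence. Congestion delays all sources together,
which suggests positive dependence. In this paper, we identify, within a
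standard class of disciplines, those for which the first effect prevails
whatever the arrival rates and service time distributions are.

\subsection{Related work}

The queueing analysis of AoI goes back to \cite{KYG12}. Marginal
performance in multi-source systems has been studied for many
disciplines; see \cite{YK19,NT18} and, for a recent example,
\cite{MAUCY26}. Less is known about joint performance, and penalties
involving several AoIs are sometimes evaluated by assuming
independence~\cite{Baez26}.

Jiang, Tokuyama, Wada and Yajima~\cite{JTWY20} found a negative
correlation coefficient in the two-source M/M/1/1 pushout server. Jiang
and Miyoshi~\cite{JM20}, whose paper is our starting point, derived the
joint Laplace transform for the M/G/1/1 pushout server and showed that
the correlation of two sources remains negative for general service
times. They named nonlinear penalties as the reason to study this
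correlation. Abd-Elmagid and Dhillon~\cite{AD22} obtained joint
transforms by stochastic hybrid systems. For bufferless servers with
exponential service times, they found that the correlation is always
negative under two preemptive disciplines and can be positive without
preemption. In these works, the sign is read off a covariance formula
for a particular bufferless model.

We use the notions of quadrant dependence~\cite{Lehm66} and negative
association~\cite{JP83}. Familiar proofs of negative association rely on
log-concavity~\cite{JP83,Pema00} or on the disjoint occurrence of
events~\cite{Reim00}. A recent result obtained through queueing maps
relies on a Burke property of exponential variables~\cite{BS26}. None of
these applies directly here, because the service times are arbitrary and
the sojourn intervals of resumed packets overlap.

\subsection{Contribution}

We consider independent M/G inputs and the position-based disciplines of
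Kelly~\cite[Sec.~3.1]{Kell79}, with positions ranked by service rate and
with an added rule for overflow. The class includes first-come
first-served~(FCFS), processor sharing, LCFS with and without
preemption, blocking and pushout. We prove three results.
\begin{enumerate}
\item Under preemptive-resume LCFS with unlimited capacity, the AoIs of
  any number of sources are negatively associated, at any load.
\item Under preemptive-resume LCFS with any capacity, where the oldest
  packet is discarded on overflow, the joint survival function is at
  most the product of its marginals, again at any load.
\item Under every other discipline in the class, negative quadrant
  dependence of two AoIs fails for some three-source input of load less
  than one.
\end{enumerate}
Thus the sign observed in \cite{JTWY20,JM20} reflects a property that
characterizes one family of disciplines, of which the pushout server is
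the member with capacity one.

The main new tool is the interpolation used for the first result. It
writes a covariance as a telescoping sum whose terms have one sign, up
to an error that vanishes in continuous time. One ingredient,
Lemma~\ref{lem:filter}, is a discrete and marked form of Bertoin's
extension~\cite{Bert92} of Pitman's theorem~\cite{Pitm75}. We do not
prove negative association for finite capacities. Disciplines that look
at source labels, packet sizes or elapsed times are outside our class.

\subsection{Organization}

Section~\ref{sec:model} defines the system and states the
characterization. Section~\ref{sec:lcfs} treats preemptive LCFS. After a
slotted approximation in~\ref{subsec:slot}, we prove negative
association in~\ref{subsec:na} and the bound on the survival function
in~\ref{subsec:orthant}, and we evaluate the covariance
in~\ref{subsec:cov}. Section~\ref{sec:converse} treats the remaining
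disciplines, and Section~\ref{sec:conclusion} concludes. Three
approximation lemmas are proved in the appendices.

\section{General multi-source system}\label{sec:model}

A single server is shared by the sources in $\K=\{1,\ldots,K\}$, each of
which has its own monitor. We write $\N=\{1,2,\ldots\}$,
$a\wedge a'=\min(a,a')$ and $a^+=\max(a,0)$. The following two
assumptions hold throughout.

\begin{assumption}[Independent M/G inputs]\label{asm:input}
Source~$k$ generates packets according to a Poisson process on $\R$ with
rate $\lambda_k\in(0,\infty)$. Their service times are distributed as a
random variable $S_k$ with values in $(0,\infty)$. All the Poisson
processes and service times are mutually independent.
\end{assumption}

Let $\lambda=\sum_k\lambda_k$ and $\Lpl_{S,k}(s)=\Exp[e^{-sS_k}]$. The
load is $\rho=\sum_k\lambda_k\Exp[S_k]\in(0,\infty]$.

\begin{assumption}[Positional discipline]\label{asm:disc}
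The system holds at most $b\in\N\cup\{\infty\}$ packets, including those
in service. When $n$ packets are present, they occupy positions
$1,\ldots,n$. Insertions and removals preserve the relative order of the
other packets.
\begin{enumerate}
\item The packet in position~$j$ is served at rate $\gamma(j,n)$, where
  $\gamma(1,n)\ge\cdots\ge\gamma(n,n)\ge0$ and $\sum_j\gamma(j,n)=1$.
  A packet is delivered when its accumulated service reaches its service
  time.
\item\label{asm:ins} A packet that finds $n-1<b$ packets takes position
  $j\in\{1,\ldots,n\}$ with probability $\delta(j,n)$.
\item A packet that finds $b$ packets is rejected with probability
  $\kappa(0)$. With probability $\kappa(j)$, $1\le j\le b$, the packet
  in position~$j$ is discarded and the new one joins the other $b-1$ as
  in~\ref{asm:ins}).
\end{enumerate}
Here $\delta(\cdot,n)$ and $\kappa$ are probability vectors, and all the
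random choices are made independently.
\end{assumption}

For example, FCFS has $\gamma(1,n)=\delta(n,n)=1$, processor sharing has
$\gamma(j,n)=1/n$, and probabilistic preemption has $b=1$ and
$0<\kappa(0)<1$. We denote by $\LCFS(b)$ the discipline with
\[
  \gamma(1,n)=\delta(1,n)=1\ \text{ for all } n,
  \qquad \kappa(b)=1\ \text{ if } b<\infty .
\]
Then $\LCFS(1)$ is the pushout server of \cite{JM20}, and
$\LCFS(\infty)$ is the classical preemptive-resume queue.

Let $w(s,t]$ be the sum of the service times of the packets generated in
$(s,t]$. The workload at time~$t$ is at most
\begin{equation}\label{eq:V}
  V(t)=\sup_{s\le t}\bigl\{w(s,t]-(t-s)\bigr\},
\end{equation}
with equality if $b=\infty$. When $\rho<1$, we have
$\Prb(V(t)=0)=1-\rho$, and the stationary system is obtained by starting
empty at any zero of $V$. The stationary AoI of source~$k$ is
\[
  A_k=\min\{t>0:\text{a source~$k$ packet generated at $-t$ is delivered
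  by time }0\}.
\]
A monitor thus ignores a packet older than the one it displays. The
definition agrees with that in \cite{JM20} when packets are delivered in
order. Under $\LCFS(b)$, a packet is served exactly when no newer packet
is present, and is discarded exactly when the number of newer packets
present reaches~$b$. Its fate is therefore unaffected by older packets,
and $A_k$ is well defined and almost surely~(a.s.) finite at every load.

Two AoIs $A_j$ and $A_k$ are \textit{negatively quadrant dependent} if
\begin{equation}\label{eq:nqd}
  \Prb(A_j>x,\,A_k>y)\le\Prb(A_j>x)\,\Prb(A_k>y),\quad x,y\ge0 .
\end{equation}
Equivalently, $\Cov(f(A_j),g(A_k))\le0$ for all bounded nondecreasing
$f$ and $g$~\cite{Lehm66}. The vector $\bsym{A}=(A_1,\ldots,A_K)$ is
\textit{negatively associated} if
\begin{equation}\label{eq:na}
  \Cov\bigl(f(A_k,\,k\in I),\;g(A_k,\,k\in J)\bigr)\le0
\end{equation}
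for all disjoint $I,J\subset\K$ and all bounded measurable $f$ and $g$
that are both nondecreasing or, equivalently, both nonincreasing.

\begin{theorem}\label{thm:main}
For a positional discipline with capacity $b\in\N\cup\{\infty\}$, the
following are equivalent, where inputs are as in
Assumption~\ref{asm:input}.
\begin{enumerate}
\item\label{m1} The discipline is $\LCFS(b)$.
\item\label{m2} For every $K$ and every input with $\rho<1$,
\begin{equation}\label{eq:orthant}
  \Prb(A_1>x_1,\ldots,A_K>x_K)\le\prod_{k=1}^K\Prb(A_k>x_k),
  \quad x_1,\ldots,x_K\ge0 .
\end{equation}
\item\label{m3} For every input with $K=3$ and $\rho<1$, $A_1$ and $A_2$
  are negatively quadrant dependent.
\end{enumerate}
If $b=\infty$, they are also equivalent to the negative association of
$\bsym{A}$ for every $K$ and every input with $\rho<1$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:orthant} below shows that \ref{m1}) implies~\ref{m2}).
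Taking $x_3=0$ gives~\ref{m3}), and Theorem~\ref{thm:converse} shows
that \ref{m3}) implies~\ref{m1}). For $b=\infty$, negative association
follows from~\ref{m1}) by Theorem~\ref{thm:na}, and it
implies~\ref{m3}).
\end{IEEEproof}

\section{Multi-source preemptive LCFS server}\label{sec:lcfs}

\subsection{Slotted approximation}\label{subsec:slot}

Fix $h>0$. For $n\in\N$, slot~$n$ is the interval $(-nh,-(n-1)h]$, so
that slots are numbered backward in time. Let $\X_H=H\times\N$ for
$H\subset\K$, $\X_k=\X_{\{k\}}$ and $\X=\{0\}\cup\X_\K$. We call the
elements of $\X$ letters and define their sizes by $|(k,m)|=m$ and
$|0|=0$. If exactly one packet is generated in slot~$n$, and it has
source~$k$ and service time~$S$, put $\xi_n=(k,\lceil S/h\rceil)$.
Otherwise put $\xi_n=0$. The letters $\xi_1,\xi_2,\ldots$ are
independent with a common distribution $(p_\xi)_{\xi\in\X}$, where
$p_0>0$ and $1-p_0\le\lambda h$.

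The \textit{slotted system} is the $\LCFS(b)$ server in which each
$\xi_n\ne0$ is a packet arriving at $-nh$ with service time $|\xi_n|h$.
Put $Y_n=\xi_n$ if there is such a packet and it is delivered by
time~$0$, and $Y_n=0$ otherwise. Let $\bsym{Y}_n=(Y_1,\ldots,Y_n)$ and
\[
  A_k^h=h\min\{n:Y_n\in\X_k\},\qquad
  B_h=\{|\xi_1|+\cdots+|\xi_n|\le n\text{ for all }n\}.
\]

\begin{lemma}\label{lem:slot}
Under $\LCFS(b)$, each $A_k$ has no atoms, and $A_k^h\to A_k$ a.s.\ as
$h\downarrow0$. If $\rho<1$, then also $\ind{B_h}\to\ind{\{V(0)=0\}}$
a.s.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:slot}.
\end{IEEEproof}

\subsection{Negative association with unlimited capacity}\label{subsec:na}

Let $b=\infty$. Denote by $R_n$ the number of slots among $1,\ldots,n$
that are left unused by the packets of these slots. The packet of
slot~$n$ can be served only in its own slot and in the $R_{n-1}$ slots
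left by the newer packets. Hence $R_0=0$ and
\begin{equation}\label{eq:rec}
  (Y_n,R_n)=
  \begin{cases}
    (\xi_n,\;R_{n-1}+1-|\xi_n|), & |\xi_n|\le R_{n-1}+1,\\
    (0,\;0), & |\xi_n|>R_{n-1}+1 .
  \end{cases}
\end{equation}
Define $W$ on $\Z$ by $W(x)=0$ for $x<0$, $W(0)=1$ and
\begin{equation}\label{eq:W}
  W(x)=\sum_{\xi\in\X}p_\xi\,W(x+1-|\xi|),\quad x\ge0 .
\end{equation}
This equation can be written as
$p_0\,(W(x+1)-W(x))=\sum_{\xi\ne0}p_\xi\,(W(x)-W(x+1-|\xi|))$. It
therefore determines $W$ recursively and shows that $W$ is nondecreasing
and nonnegative.

\begin{lemma}[Cf.\ \cite{Pitm75,Bert92}]\label{lem:filter}
Let $y\in\X^n$ satisfy $\Prb(\bsym{Y}_n=y)>0$, and put
$p(y)=\prod_ip_{y_i}$ and $x_y=n-\sum_i|y_i|$. Then $x_y\ge0$ and, for
integers $a\ge0$,
\begin{equation}\label{eq:filter}
  \Prb(\bsym{Y}_n=y,\,R_n\ge a)=p(y)\,W(x_y-a).
\end{equation}
Consequently, for integers $a\ge1$,
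\begin{equation}\label{eq:sub}
  \sum_{\xi\in\X}p_\xi\,\Prb(R_n\ge a+|\xi|-1\mid\bsym{Y}_n=y)
  \ge\Prb(R_n\ge a\mid\bsym{Y}_n=y).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Equation~\eqref{eq:filter} is clear for $n=0$. Suppose that it holds for
$y\in\X^{n-1}$. The case $a=0$ gives $x_y\ge0$. We append a letter $\xi$
to $y$. If $\xi\ne0$ or $a\ge1$, then by~\eqref{eq:rec},
\[
  \{Y_n=\xi,\,R_n\ge a\}=\{\xi_n=\xi,\,R_{n-1}\ge a+|\xi|-1\},
\]
which gives \eqref{eq:filter} for $y\xi$. If $\xi=0$ and $a=0$,
subtraction and \eqref{eq:W} give
\[
  \Prb(\bsym{Y}_n=y0)
  =p(y)\Bigl(W(x_y)-\sum_{\xi\ne0}p_\xi W(x_y+1-|\xi|)\Bigr)
  =p(y)\,p_0\,W(x_y+1),
\]
as required. By \eqref{eq:W} and \eqref{eq:filter}, the two sides of
\eqref{eq:sub} are equal when $a\le x_y$. When $a>x_y$, the right-hand
side is zero.
\end{IEEEproof}

The useful feature of \eqref{eq:sub} is that it holds for each $y$
separately. It may thus be multiplied by any nonnegative function
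of~$y$, monotone or not.

\begin{theorem}\label{thm:na}
Under $\LCFS(\infty)$, the vector $\bsym{A}$ is negatively associated
for every input satisfying Assumption~\ref{asm:input}, with no
restriction on the load.
\end{theorem}

\begin{IEEEproof}
Let $I,J\subset\K$ be disjoint. Suppose first that $f$ and $g$ in
\eqref{eq:na} are continuous and nonincreasing, with values in $[0,1]$.
Fix $t_0>0$ and $M\in\N$, and take $h=t_0/M$. The quantities
$f(A_k^h\wedge t_0,\,k\in I)$ and $g(A_k^h\wedge t_0,\,k\in J)$ are
functions of $\bsym{Y}_M$. The formula for $A_k^h$ defines these
functions on all of $\X^M$, and we denote them by $\bar f$ and $\bar g$.
Replacing a zero by a nonzero letter cannot decrease $\bar f$, and
leaves it unchanged unless the letter is in $\X_I$. The same holds for
$\bar g$ and $\X_J$.

\textit{Step 1: Power series.}
For a power series $U=\sum_{a\ge0}u_az^a$ with
$\|U\|=\sum_a|u_a|<\infty$, write $U[r]=u_0+\cdots+u_r$. Then
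$|U[r]|\le\|U\|$ and $\|UU'\|\le\|U\|\,\|U'\|$. For a norm-bounded
family $U=(U^\xi)_{\xi\in\X}$ of such series, define the Laurent series
\[
  \av{U}=\sum_{\xi\in\X}p_\xi\,z^{|\xi|-1}\,U^\xi,
  \qquad\text{and let}\qquad
  Q=\sum_{\xi\in\X}p_\xi\,z^{|\xi|-1}.
\]
Let $c=U^0[0]$. Since $U^0-c$ has no constant term, $\av{U-c}$ is a
power series. If one step of \eqref{eq:rec} is taken from $R_{n-1}=r$,
then
\begin{equation}\label{eq:step}
  \Exp\bigl[U^{Y_n}[R_n]\bigr]=\bigl(c+\av{U-c}\bigr)[r].
\end{equation}
Indeed, $c+\bigl(z^{|\xi|-1}(U^\xi-c)\bigr)[r]$ equals
$U^\xi[r+1-|\xi|]$ if $|\xi|\le r+1$, and equals $U^0[0]$ otherwise.
These are the two cases of \eqref{eq:rec}.

\textit{Step 2: The interpolation.}
For $0\le n\le M$ and $y\in\X^n$, let $F_n^y$ be the power series for
which $F_n^y[r]$ is the expectation of $\bar f(y,Y_{n+1},\ldots,Y_M)$
when \eqref{eq:rec} is restarted from $R_n=r$. Increasing $r$ cannot
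decrease any subsequent $R_i$, so it can change a subsequent $Y_i$ only
from zero to a nonzero letter. Hence $F_n^y[r]$ is nondecreasing in~$r$;
that is, $F_n^y$ has nonnegative coefficients, and $\|F_n^y\|\le1$.
Define $G_n^y$ from $\bar g$ in the same way, and put
\[
  \Psi_n=\Exp\Bigl[\bigl(F_n^{\bsym{Y}_n}G_n^{\bsym{Y}_n}\bigr)[R_n]\Bigr],
\]
where the product is that of power series. Since $R_0=0$, and since
$F_M^y$ and $G_M^y$ are constants,
\begin{equation}\label{eq:ends}
  \Psi_0=\Exp[\bar f(\bsym{Y}_M)]\,\Exp[\bar g(\bsym{Y}_M)],\qquad
  \Psi_M=\Exp[\bar f(\bsym{Y}_M)\,\bar g(\bsym{Y}_M)].
\end{equation}

\textit{Step 3: One increment.}
Fix $1\le n\le M$ and $y\in\X^{n-1}$. Suppressing $y$ in the notation,
put
\[
  c=F_n^{y0}[0],\quad c'=G_n^{y0}[0],\quad
  \phi^\xi=F_n^{y\xi}-c,\quad \chi^\xi=G_n^{y\xi}-c'.
\]
All the $\phi^\xi$ and $\chi^\xi$ have nonnegative coefficients, because
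$F_n^{y\xi}[0]\ge c$ and $G_n^{y\xi}[0]\ge c'$. The series $\phi^0$ and
$\chi^0$ have no constant term. Moreover, $\phi^\xi=\phi^0$ for
$\xi\notin\X_I$, and $\chi^\xi=\chi^0$ for $\xi\notin\X_J$.

By \eqref{eq:step}, $F_{n-1}^y=c+\av{\phi}$ and
$G_{n-1}^y=c'+\av{\chi}$. Applied to $U^\xi=F_n^{y\xi}G_n^{y\xi}$, the
same formula produces the series
$cc'+c\av{\chi}+c'\av{\phi}+\av{\phi\chi}$. Conditioning on
$\xi_1,\ldots,\xi_{n-1}$, we obtain
\begin{equation}\label{eq:incr}
  \Psi_{n-1}-\Psi_n
  =\Exp\Bigl[\bigl(\av{\phi}\av{\chi}-\av{\phi\chi}\bigr)[R_{n-1}]\Bigr],
\end{equation}
where $y=\bsym{Y}_{n-1}$ inside the expectation. Let
$\tilde\phi^\xi=\phi^\xi-\phi^0$ and $\tilde\chi^\xi=\chi^\xi-\chi^0$.
As $I$ and $J$ are disjoint, $\tilde\phi^\xi\tilde\chi^\xi=0$ for every
$\xi$. Therefore
\[
  \av{\phi}=Q\phi^0+\av{\tilde\phi},\quad
  \av{\chi}=Q\chi^0+\av{\tilde\chi},\quad
  \av{\phi\chi}=Q\phi^0\chi^0+\phi^0\av{\tilde\chi}+\chi^0\av{\tilde\phi},
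\]
and hence
\begin{equation}\label{eq:key}
  \av{\phi}\av{\chi}-\av{\phi\chi}
  =(Q-1)\av{\phi\chi}+\av{\tilde\phi}\av{\tilde\chi}.
\end{equation}
Both $\av{\tilde\phi}$ and $\av{\tilde\chi}$ are power series of norm at
most $2(1-p_0)\le2\lambda h$. The last term of \eqref{eq:key} thus
contributes at least $-4\lambda^2h^2$ to \eqref{eq:incr}.

For the other term, note that $\phi^0\chi^0$ is divisible by $z^2$. For
$\xi\ne0$, the product $\phi^\xi\chi^\xi$ is divisible by $z$, since one
of its factors is $\phi^0$ or $\chi^0$. It follows that
$\av{\phi\chi}=\sum_{a\ge1}\omega_a(y)\,z^a$ with summable coefficients
$\omega_a(y)\ge0$. For $a\ge1$,
\[
  \bigl((Q-1)z^a\bigr)[R_{n-1}]
  =\sum_{\xi\in\X}p_\xi\ind{\{R_{n-1}\ge a+|\xi|-1\}}-\ind{\{R_{n-1}\ge a\}}.
\]
By \eqref{eq:sub}, this has a nonnegative conditional expectation given
$\bsym{Y}_{n-1}$. We conclude that
$\Psi_{n-1}-\Psi_n\ge-4\lambda^2h^2$.

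\textit{Step 4: Limits.}
Summing over $n$ and using \eqref{eq:ends},
\[
  \Cov\bigl(\bar f(\bsym{Y}_M),\bar g(\bsym{Y}_M)\bigr)\le4\lambda^2t_0^2/M .
\]
Let $M\to\infty$, using Lemma~\ref{lem:slot}, and then let
$t_0\to\infty$. This proves \eqref{eq:na} for the continuous functions
considered so far.

For general bounded nonincreasing functions, integration over level sets
reduces \eqref{eq:na} to indicators of measurable lower sets. By inner
regularity, such a set in $[0,\infty)^I$ contains a compact set of
nearly the same probability. It then also contains the lower set $C$
generated by this compact set, and $C$ is compact. Finally, $\ind{C}$ is
the pointwise limit as $m\to\infty$ of the continuous nonincreasing
functions $(1-m\operatorname{dist}(\cdot,C))^+$. The same applies
to~$J$, which completes the proof.
\end{IEEEproof}

\begin{remark}
The coefficient of $z^a$ in $F_n^y$ is the value, for the sources
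in~$I$, of the $a$th slot left over by the newer packets. Multiplying
the two series adds the demands of the two groups for such slots. One
may thus think of $\Psi_n$ as describing two independent copies of the
system whose backlogs are handed to a single server at time $-nh$.
\end{remark}

A penalty $\varphi$ on $[0,\infty)^K$ is \textit{supermodular} if
$\varphi(\bsym{x}\vee\bsym{y})+\varphi(\bsym{x}\wedge\bsym{y})
\ge\varphi(\bsym{x})+\varphi(\bsym{y})$, with coordinatewise maximum and
minimum.

\begin{corollary}\label{cor:penalty}
Consider $\LCFS(\infty)$ at any load.
\begin{enumerate}
\item Let $\bsym{A}^\perp$ have independent coordinates with the same
  marginals as $\bsym{A}$. Then
  $\Exp[\varphi(\bsym{A})]\le\Exp[\varphi(\bsym{A}^\perp)]$ for every
  bounded measurable supermodular $\varphi$.
\item Let $L=\sum_k\ind{\{A_k>x_k\}}$ count the monitors that miss given
  deadlines, and let $\ell=\Exp[L]$. Then
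  $\Exp[e^{tL}]\le\exp(\ell(e^t-1))$ for all $t\in\R$, and
  $1-e^{-\ell}\le\Prb(L\ge1)\le\ell$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first inequality holds for every negatively associated
vector~\cite{CV04}. Next, $e^{tL}$ is a product of positive functions of
the individual AoIs, all monotone in the same direction. Repeated use of
\eqref{eq:na} bounds its mean by $\prod_k(1+(e^t-1)\Prb(A_k>x_k))$,
which gives the exponential bound. The bounds on $\Prb(L\ge1)$ follow by
letting $t\to-\infty$ and from Markov's inequality.
\end{IEEEproof}

\subsection{Joint survival function for any capacity}\label{subsec:orthant}

With a finite capacity, the number of waiting packets matters as well as
their total work, so backlogs can no longer be added. We use a
comparison of hazard rates instead. The induction is in the spirit of
those used for the Lov\'asz local lemma (see \cite{SS05}).

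\begin{theorem}\label{thm:orthant}
Under $\LCFS(b)$ with $b\in\N\cup\{\infty\}$,
inequality~\eqref{eq:orthant} holds for every input satisfying
Assumption~\ref{asm:input}, with no restriction on the load.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:slot}, it suffices to treat the slotted system with
$x_k=n_kh$ for integers $n_k\ge0$.

A \textit{stack} is a list $\sigma$ of at most $b$ positive integers,
which are residual service times in slots, with the newest packet first.
Suppose that $\xi\ne0$ or $\sigma\ne\emptyset$. We form $\xi\circ\sigma$
by placing $|\xi|$ in front of $\sigma$ if $\xi\ne0$, then reducing the
first entry by one and deleting it if it becomes zero. If the placement
makes the list longer than $b$, we instead put $\xi\circ\sigma=\dagger$.
Likewise, a concatenation $\sigma'\sigma$ longer than $b$ is read
as~$\dagger$. All the functions of stacks below take the value $1$ at
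$\emptyset$ and $0$ at~$\dagger$. For such a function $u$ with values in
$[0,1]$ and for $H\subset\K$, define
\[
  \pi_H(u)=\sum_{\xi\in\X_H}p_\xi\,u(\xi\circ\emptyset),\qquad
  (\T_Hu)(\sigma)=\frac{\sum_{\xi\notin\X_H}p_\xi\,u(\xi\circ\sigma)}
                       {1-\pi_H(u)},\quad\sigma\ne\emptyset .
\]
The denominator is at least $p_0$, and both $\pi_H$ and $\T_H$ are
nondecreasing in~$u$.

Let $H_n=\{k:n\le n_k\}$ and
$E_n=\{Y_i\notin\X_{H_i}\text{ for all }i\le n\}$. Let $C_n(\sigma)$ be
the event that all the packets of $\sigma$ would be delivered by
time~$0$ if $\sigma$ were the content of the system at $-nh$, just before
the arrival of $\xi_n$. Both events depend only on
$\xi_1,\ldots,\xi_n$. Put $u_n(\sigma)=\Prb(C_n(\sigma)\mid E_n)$, so
that $u_0=\ind{\{\emptyset\}}$. A packet of slot~$n$ is delivered by
time~$0$ exactly on $C_{n-1}(\xi_n\circ\emptyset)$, whence
\begin{equation}\label{eq:hazard}
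  \Prb(E_n\mid E_{n-1})=1-\pi_{H_n}(u_{n-1}).
\end{equation}
If a nonempty stack is delivered, so is a packet placed on top of it.
Hence, for $\sigma\ne\emptyset$,
\[
  C_n(\sigma)\cap E_n
  =\{\xi_n\notin\X_{H_n}\}\cap C_{n-1}(\xi_n\circ\sigma)\cap E_{n-1},
\]
and therefore $u_n=\T_{H_n}u_{n-1}$.

Fix $k$, and let $v_n=v_n^{(k)}$ be the same conditional probabilities
with every $H_i$ replaced by $\{k\}$. Then $v_n=\T_{\{k\}}v_{n-1}$.
Since $v_1\ge v_0$, monotonicity gives $v_n\ge v_{n-1}$ for all~$n$. We
claim that
\begin{equation}\label{eq:submult}
  v_n(\sigma'\sigma)\le v_n(\sigma')\,v_n(\sigma).
\end{equation}
This is clear if $n=0$, $\sigma'=\emptyset$ or $\sigma'\sigma=\dagger$.
Otherwise, $\xi\circ(\sigma'\sigma)$ is either $\dagger$ or
$(\xi\circ\sigma')\sigma$. The recursion and the claim for $n-1$ then
give
$v_n(\sigma'\sigma)\le v_n(\sigma')v_{n-1}(\sigma)
\le v_n(\sigma')v_n(\sigma)$, which proves \eqref{eq:submult}.

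In particular,
$v_{n-1}(\xi\circ\sigma)\le v_{n-1}(\xi\circ\emptyset)\,v_n(\sigma)$ for
$\xi\ne0$. For $H\ni k$ and $\sigma\ne\emptyset$, we obtain
\begin{align*}
  v_n(\sigma)
  &=\sum_{\xi\notin\X_k}p_\xi\,v_{n-1}(\xi\circ\sigma)
    +\pi_{\{k\}}(v_{n-1})\,v_n(\sigma)\\
  &\le\sum_{\xi\notin\X_H}p_\xi\,v_{n-1}(\xi\circ\sigma)
    +\pi_H(v_{n-1})\,v_n(\sigma);
\end{align*}
that is, $v_n\le\T_Hv_{n-1}$. By induction, $v_n^{(k)}\le u_n$ for all
$n\le n_k$. Now \eqref{eq:hazard} gives
\begin{align*}
  \Prb(A_k^h>n_kh\text{ for all }k)
  &=\prod_{n\ge1}\Bigl(1-\sum_{k\in H_n}\pi_{\{k\}}(u_{n-1})\Bigr)\\
  &\le\prod_{k=1}^K\prod_{n=1}^{n_k}\bigl(1-\pi_{\{k\}}(v_{n-1}^{(k)})\bigr)
   =\prod_{k=1}^K\Prb(A_k^h>n_kh),
\end{align*}
as required.
\end{IEEEproof}

\subsection{Joint Laplace transform and covariance}\label{subsec:cov}

Lemma~\ref{lem:filter} also measures the dependence when $b=\infty$. Fix
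$s_1,\ldots,s_K\ge0$ and put
\[
  Z_H=\Exp\biggl[\prod_{k\in H}\int_0^{A_k}e^{-s_kx}\,\dd x\biggr],
  \quad H\subset\K,
\]
so that $Z_\emptyset=1$ and
$\Exp[e^{-\sum_ks_kA_k}]=\sum_{H\subset\K}Z_H\prod_{k\in H}(-s_k)$. The
next formula determines all the $Z_H$ recursively.

\begin{proposition}\label{prp:transform}
Consider $\LCFS(\infty)$ with $\rho<1$. For a nonempty $J\subset\K$, let
$\theta_J$ be the unique positive solution of
\begin{equation}\label{eq:root}
  \theta+\sum_{j\notin J}\lambda_j\Lpl_{S,j}(\theta)=\lambda+\sum_{k\in J}s_k,
\end{equation}
and put $r_k=s_k+\lambda_k\Lpl_{S,k}(\theta_J)$. Then
\begin{equation}\label{eq:transform}
  \sum_{H\subset J}Z_H\prod_{k\in H}(-r_k)=0 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The left-hand side of \eqref{eq:root} is convex, tends to infinity, and
is less than the right-hand side at $\theta=0$. So $\theta_J$ is well
defined.

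For small $h$, we have $\Exp|\xi_1|\le\rho+\lambda h<1$. The function
$x\mapsto\Prb(\sum_{i\le n}|\xi_i|\le x+n\text{ for all }n\ge0)$ then
tends to one as $x\to\infty$. It vanishes for $x<0$ and satisfies
\eqref{eq:W}, so it equals $\Prb(B_h)W(x)$ with $\Prb(B_h)>0$. Thus
\eqref{eq:filter} with $a=0$ says that $(Y_n)$ is distributed as
$(\xi_n)$ conditioned on~$B_h$. Letting $h\downarrow0$ by
Lemma~\ref{lem:slot}, we get
\begin{equation}\label{eq:idle}
  \Prb(A_k>x_k,\,k\in H)
  =\frac{e^{-\sum_{k\in H}\lambda_kx_k}\,\Prb(V^{\bsym{x}}=0)}{1-\rho},
\end{equation}
where $V^{\bsym{x}}$ is the workload at time~$0$ when each source
$k\in H$ is silenced during $(-x_k,0]$.

Let $\theta=\theta_J$ and
$\psi_H=\theta-\sum_{j\notin H}\lambda_j(1-\Lpl_{S,j}(\theta))$. Adding
$t$ to every coordinate of $\bsym{x}$ amounts to running the queue for a
further time~$t$ with the sources outside $H$. The forward equation of
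the M/G/1 workload~\cite{Taka62} gives, for almost every~$t$,
\[
  \frac{\dd}{\dd t}\Exp\bigl[e^{-\theta V^{\bsym{x}+t\bsym{1}}}\bigr]
  =\psi_H\,\Exp\bigl[e^{-\theta V^{\bsym{x}+t\bsym{1}}}\bigr]
   -\theta\,\Prb(V^{\bsym{x}+t\bsym{1}}=0),
\]
the expectation being absolutely continuous in~$t$. Put
$\Phi_H=\int_{[0,\infty)^H}e^{-\sum_{k\in H}(s_k+\lambda_k)x_k}\,
\Exp[e^{-\theta V^{\bsym{x}}}]\,\dd\bsym{x}$. We integrate by parts
along the half-lines of direction $\bsym{1}$ that start on the faces
$\{x_k=0\}$. With \eqref{eq:idle}, this yields
\[
  \theta(1-\rho)Z_H
  =\sum_{k\in H}\Phi_{H\setminus\{k\}}
   +\Bigl(\psi_\emptyset-\sum_{k\in H}r_k\Bigr)\Phi_H .
\]
For $H=\emptyset$, the same identity is the Pollaczek--Khinchine
formula. Multiply by $\prod_{k\in H}(-r_k)$ and sum over $H\subset J$.
On the right, each $\Phi_H\prod_{k\in H}(-r_k)$ receives the coefficient
$\psi_\emptyset-\sum_{k\in J}r_k$, which is zero by \eqref{eq:root}.
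\end{IEEEproof}

Now let $s_1=\cdots=s_K=0$. The choice $J=\{k\}$ gives
$\Exp[A_k]=1/(\lambda_k\Lpl_{S,k}(\theta_{\{k\}}))$. The choice
$J=\{1,2\}$ gives $\Exp[(1-r_1A_1)(1-r_2A_2)]=0$. Hence, for $\rho<1$
and any $K\ge2$,
\[
  \Cov(A_1,A_2)
  =-\prod_{k=1}^2\frac{1}{\lambda_k}
    \biggl(\frac{1}{\Lpl_{S,k}(\theta_{\{1,2\}})}
          -\frac{1}{\Lpl_{S,k}(\theta_{\{k\}})}\biggr).
\]
Since $\theta_{\{1,2\}}>\theta_{\{k\}}$ for $k=1,2$, this covariance is
strictly negative.

\section{The other positional disciplines}\label{sec:converse}

We now show that every departure from $\LCFS(b)$ is detected by some
input. The idea is to let two sources send rare, small packets. If the
treatment of such a packet depends on the state that it finds, both
sources tend to be treated alike, because they find nearly the same
state. The next lemma controls the effect of the remote past.

\begin{lemma}\label{lem:empty}
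Fix $x>0$ and an input with $\rho<1$, and add independent M/G traffic
whose load tends to zero. There is an a.s.\ finite time $\tau\le-x$,
determined by the original input, such that under any positional
discipline the original system is empty at $\tau$, and the enlarged
system is empty at $\tau$ with probability tending to one.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:empty}.
\end{IEEEproof}

\begin{lemma}\label{lem:preempt}
Suppose that, under a positional discipline, $A_1$ and $A_2$ are
negatively quadrant dependent for every input with $K=3$ and $\rho<1$.
Then $\gamma(1,n)=\delta(1,n)=1$ for all $n$, and $\kappa(0)=0$ if
$b<\infty$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma_n$ be the random rate initially given to a packet that finds
$n$ packets, with $\Gamma_n=0$ if it is rejected. Put
$\alpha(n)=\Exp[(2-1/\Gamma_n)^+]\in[0,1]$, where $1/0=\infty$. Then
$\alpha(0)=1$, and $\alpha(n)=1$ exactly when $\Gamma_n=1$ a.s. Since
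only position~$1$ can have rate one, it suffices to show that
$\alpha\equiv1$.

Let source~$3$ have rate $\epsilon<1/(2e)$ and unit service times. Let
$N$ be the stationary number of packets in the system fed by source~$3$
alone. Fix $0<d_1<d_2$. For $k=1,2$, \textit{probe}~$k$ is an extra
packet with service time $d_k$, inserted into this system at an
independent uniform time in $(-2d_k,0)$. Let $q_k$ be the probability
that probe~$k$, inserted alone, is delivered by time~$0$. Let $q_{12}$
be the probability that both are delivered by time~$0$ when both are
inserted.

Now let sources $k=1,2$ have rate $\beta$ and constant service
times~$d_k$, and let $\beta\downarrow0$. The event $\{A_k\le2d_k\}$
requires a source~$k$ packet in $[-2d_k,0]$. Each further packet of
sources $1$ and $2$ in $[-2d_2,0]$ costs a factor $O(\beta)$. Their
earlier packets are independent of these and, by Lemma~\ref{lem:empty},
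leave the state at $-2d_2$ unchanged with probability tending to one.
Therefore
\begin{align*}
  \Prb(A_k\le2d_k)&=2d_k\beta\,q_k+o(\beta),\\
  \Prb(A_1\le2d_1,\,A_2\le2d_2)&=4d_1d_2\beta^2q_{12}+o(\beta^2).
\end{align*}
Inequality \eqref{eq:nqd} is equivalent to the same inequality for the
complementary events, so $q_{12}\le q_1q_2$.

Next, let $d_2\to0$ and $d_1/d_2\to0$. By stationarity, with probability
tending to one, source~$3$ generates nothing in $(-2d_2,0]$ and every
packet present at $-2d_2$ has a residual service time greater than
$2d_2$. On this event, a lone probe that finds $n$ packets keeps its
initial rate, and it is delivered in time with probability
$\Exp[(1-1/(2\Gamma_n))^+]=\alpha(n)/2$. Thus
$q_k\to\Exp[\alpha(N)]/2$. Requiring probe~$2$ to be delivered before
$-2d_1$ reduces its probability of success by at most $d_1/d_2$. If it
finds $n$ packets and is so delivered, probe~$1$ finds $n\wedge(b-1)$
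packets. Hence
$\liminf q_{12}\ge\Exp[\alpha(N)\,\alpha(N\wedge(b-1))]/4$. Combining
these facts, we obtain
\begin{equation}\label{eq:var}
  \Var[\alpha(N)]\le\Prb(N=b)\,\alpha(b)\,\bigl(\alpha(b)-\alpha(b-1)\bigr),
\end{equation}
where the right-hand side is read as zero if $b=\infty$.

Suppose that $m\ge1$ is the smallest index with $\alpha(m)<1$. We have
$\Prb(N=0)\ge1-\epsilon$. If the system is empty at $-1/2$ and exactly
$m$ packets arrive in $(-1/2,0]$, it holds $m$ packets at time~$0$.
Consequently,
\begin{equation}\label{eq:varlow}
  \Var[\alpha(N)]\ge\Prb(N=0)\,\Prb(N=m)\,(1-\alpha(m))^2\ge c\,\epsilon^m
\end{equation}
with $c>0$ not depending on $\epsilon$. If $b=\infty$ or $m=b$, the
right-hand side of \eqref{eq:var} is nonpositive, a contradiction.

It remains to consider $m<b<\infty$. If $b$ packets are present at
time~$0$, the current busy period has seen some number $j\ge b$ of
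arrivals. As each brings one unit of work, all of them lie in $[-j,0]$.
Hence
\[
  \Prb(N=b)\le\sum_{j\ge b}\frac{(\epsilon j)^j}{j!}
  \le\sum_{j\ge b}(e\epsilon)^j\le2(e\epsilon)^b .
\]
For small $\epsilon$, this contradicts \eqref{eq:var} and
\eqref{eq:varlow}.
\end{IEEEproof}

Only the choice of the discarded packet is now undetermined. A fast
stream of very short packets turns a wrong choice into the rejection of
new arrivals.

\begin{lemma}\label{lem:short}
Let $\mathsf{D}$ be a positional discipline with $b<\infty$ and
$\gamma(1,n)=\delta(1,n)=1$ for all $n$, and suppose that
$m=\min\{j:\kappa(j)>0\}$ satisfies $1\le m<b$. Let $\mathsf{D}'$ have
the same $\gamma$ and $\delta$, capacity $b-m$ and overflow rule
$\kappa'(j)=\kappa(m+j)$, $0\le j\le b-m$. Fix an input with $K=3$ and
$\rho<1$, and enlarge source~$3$ by an independent Poisson stream with
rate $\Lambda$ and service time $d=\Lambda^{-1-2/(2m-1)}$. Then, for all
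$x_1,x_2\ge0$, the probability $\Prb(A_1>x_1,A_2>x_2)$ under
$\mathsf{D}$ with the enlarged input converges, as $\Lambda\to\infty$,
to that under $\mathsf{D}'$ with the original input.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:short}.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
For every positional discipline with capacity $b$ other than $\LCFS(b)$,
there are an input with $K=3$ and $\rho<1$, and $x_1,x_2\ge0$, such that
\[
  \Prb(A_1>x_1,\,A_2>x_2)>\Prb(A_1>x_1)\,\Prb(A_2>x_2).
\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:preempt}, we need only consider a discipline
$\mathsf{D}$ of the kind in Lemma~\ref{lem:short}. The associated
$\mathsf{D}'$ has $\kappa'(0)=\kappa(m)>0$. Applied to $\mathsf{D}'$,
Lemma~\ref{lem:preempt} provides an input and $x_1,x_2$ for which the
strict inequality holds under $\mathsf{D}'$. Apply Lemma~\ref{lem:short}
at $(x_1,x_2)$, $(x_1,0)$ and $(0,x_2)$. For large $\Lambda$, the strict
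inequality then holds under $\mathsf{D}$ with the enlarged input. This
input still has three M/G sources, and its load is less than one because
$\Lambda d\to0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Among positional disciplines with independent M/G inputs, the AoIs are
negatively quadrant dependent for all inputs of load less than one
exactly when the newest packet takes the whole server and the oldest is
discarded on overflow. For these disciplines, the product of the
marginal survival functions bounds the joint one. With unlimited
capacity, the AoIs are negatively associated, and their marginals bound
all bounded supermodular penalties.

Two questions are not settled here. One is whether negative association
holds for $2\le b<\infty$. The other is whether Theorem~\ref{thm:main}
remains true when negative quadrant dependence is replaced by the weaker
condition $\Cov(A_1,A_2)\le0$.

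\appendices

\section{Proof of Lemma~\ref{lem:slot}}\label{app:slot}

The event $\{A_k=x\}$ requires an arrival at $-x$ and has probability
zero. Number the packets backward from time~$0$, with generation times
$-t_1>-t_2>\cdots$ and service times $S^{(1)},S^{(2)},\ldots$. Choose
$i_1$ with $t_{i_1}>\max_kA_k$. For small $h$, each of the first $i_1$
packets is alone in its slot. In neither system are they affected by
older packets.

As long as packet~$i$ is present, no newer packet has been discarded,
and the server has worked only on packet~$i$ and newer ones since
$-t_i$. When packet~$i$ is in service, its scheduled completion time is
therefore $-t_i+S^{(j)}+\cdots+S^{(i)}$ for some $j\le i$. The fates of
the first $i_1$ packets are decided by finitely many comparisons of such
times with later arrival times and with~$0$. Almost surely none of these
is a tie, since the interarrival times have densities and are
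independent of the service times. Slotting changes each generation time
and each service time by at most~$h$. For small $h$, the same packets
among the first $i_1$ are thus delivered by time~$0$, and
$|A_k^h-A_k|\le h$.

Next, $V(0)=0$ exactly when $S^{(1)}+\cdots+S^{(i)}\le t_i$ for all~$i$.
Choose $h_0>0$ with $\rho+\lambda h_0<1$. By the strong law of large
numbers, there is a finite $i_0$ such that
$S^{(1)}+\cdots+S^{(i)}+ih_0\le t_i$ for all $i\ge i_0$. For $h\le h_0$,
only the constraints involving fewer than $i_0$ packets can fail, both
in $\{V(0)=0\}$ and in $B_h$. Almost surely these finitely many
constraints have no ties, so the two indicators agree for small~$h$.

\section{Proof of Lemma~\ref{lem:empty}}\label{app:empty}

Let $c=(1+\rho)/2$. Let $V_1(t)$ be the workload of a lossless server of
speed $c$ fed by the original input, and let $V_2(t)$ be that of a
lossless server of speed $1-c$ fed by the added traffic. Splitting the
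supremum in \eqref{eq:V} shows that the enlarged system has workload at
most $V_1(t)+V_2(t)$. The original system has workload at most $V_1(t)$.
Since $\Prb(V_1(t)=0)>0$, ergodicity implies that $V_1$ vanishes at one
of the times $-x,-x-1,-x-2,\ldots$. Let $\tau$ be the latest such time.
It is independent of $V_2$. If $\rho'$ is the added load, then
$\Prb(V_2(\tau)=0)=1-\rho'/(1-c)\to1$.

\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

Call the added packets short and the original ones long. The choice of
$d$ gives
\[
  \Lambda d\to0,\qquad\Lambda(\Lambda d)^m\to0,\qquad
  \Lambda(\Lambda d)^{m-1}\to\infty .
\]
Take $\tau$ from Lemma~\ref{lem:empty} with $x>\max(x_1,x_2)$, and
condition on the original input. Only finitely many long packets arrive
in $(\tau,0]$. For each fixed $\eta>0$, with probability tending to one,
both systems are empty at $\tau$ and the following hold in $(\tau,0]$.
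\begin{enumerate}
\item\label{s1} The short packets bring total work less than $\eta$, and
  none arrives in the $md$ time units before a long one.
\item\label{s2} No interval of length $md$ contains $m+1$ short
  arrivals.
\item\label{s3} Every interval of length $\eta$ contains $m$ short
  arrivals within a time span less than~$d$.
\end{enumerate}
Properties \ref{s1}) and \ref{s2}) follow from the first two limits by
taking expectations. Property~\ref{s3}) follows from the third by
dividing the time axis into blocks of length~$d$, each of which
independently contains $m$ arrivals with probability asymptotic to
$(\Lambda d)^m/m!$.

By \ref{s1}) and \ref{s2}), every period in which short packets are
present involves at most $m$ of them, lasts at most $md$, and sees no
long arrival. Hence $\mathsf{D}$ discards nothing while at most $b-m$
long packets are present. Suppose that a long arrival raises their
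number to $b-m+1$, and that no long packet arrives or completes service
in the next $\eta$ time units, which end before time~$0$. By~\ref{s3}),
some short packet arriving in this period finds $m-1$ short packets. The
first to do so finds the system full. The newest long packet is then in
position~$m$, and the long packet that was in position~$j$ before the
newest one arrived is in position $m+j$. They are discarded with
probabilities $\kappa'(0)$ and $\kappa'(j)$, respectively, and no short
packet is discarded. This is the decision of $\mathsf{D}'$, delayed by
at most~$\eta$.

Use the same overflow decisions in the two systems. Under $\mathsf{D}'$,
the arrival and completion times in $(\tau,0]$ are a.s.\ distinct from
each other and from~$0$. Under $\mathsf{D}$, the additional service
given to short packets, and to long packets that $\mathsf{D}'$ rejects,
is at most $\eta$ times one plus the number of long packets. For
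sufficiently small $\eta$, induction over the finitely many events of
$\mathsf{D}'$ shows that they occur in the same order under
$\mathsf{D}$, and that the supposition above holds at each overflow.
Therefore, with probability tending to one, the same long packets
generated in $(\tau,0]$ are delivered by time~$0$ in both systems. These
packets determine the event $\{A_1>x_1,A_2>x_2\}$, and bounded
convergence removes the conditioning.

\end{document}
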